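# Nearly Bayes-Optimal Exact Recovery of Explicit and Implicit Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In level set estimation, a learner uses noisy, adaptively placed evaluations of a function $f$ on a domain of $n$ points to find where $f$ exceeds a threshold. The threshold is either *explicit*, a given number, or *implicit*, a fraction $1-\epsilon$ of the unknown maximum. Existing optimality results compare algorithms with change-of-measure lower bounds, which in the implicit problem can be unattainable at a fixed confidence level. We compare instead with the best adaptive policy under an arbitrary Gaussian process prior.

If any policy recovers the entire level set from $N$ samples with error probability $\delta$, then our algorithm recovers it with error probability $(1+\eta)\delta$ from $O(\eta^{-6}\log^6(2n/\eta\delta))$ batches of $N$ samples. This holds for both kinds of threshold, with constants independent of the mean, the kernel and the noise level. A polynomial-time version enlarges the batches by a signal-to-noise factor. The proof rests on a dimension-free bound on what adaptive measurements can reveal about a convex event.

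## 1 Introduction

A level set collects the inputs at which a function is large. Consider a laboratory screening a library of electrolytes with a noisy conductivity test. It may want every candidate that meets a specification, or every candidate within five percent of the best one. Similar candidates behave similarly, so each test is informative about many of them. Which tests should be run, and how many are needed?

Mason et al. (2022) asked for an algorithm that is as fast as any other on the problem at hand. Up to logarithmic and signal-to-noise factors, they obtained one for explicit thresholds in well-specified linear models. For general kernels they proved no matching lower bound. For implicit thresholds their upper and lower bounds differ, and they observed that the lower bound is generally unattainable at fixed confidence. To reject a point, a learner must show that some other point is much better. The lower bound charges for checking such a *witness*, but not for finding it.

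The cost of this search depends on what is known in advance. In most of the level set literature, that knowledge is a Gaussian process prior. Once a prior is fixed, there is an exact optimal error for each budget, and it includes every search cost. However, it is defined by a dynamic program over posteriors with up to $2^n$ possible answers.

We show that polylogarithmically many classical experimental designs nearly attain this optimum, for every Gaussian prior. We first bound what an arbitrary policy can learn about a convex event. The bound is linear in the variance that the policy removes, so it also serves as a design criterion. A sketching argument then reduces recovery of the whole set to a short sequence of problems with polynomially many answers. Sections 3 and 4 state the results, and the appendix contains the proofs.

### 1.1 Problem statement

Let $\mathcal X$ be a set of $n\ge2$ points and let $f$ be a Gaussian process on $\mathcal X$ with known mean and covariance. Equivalently,
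$$f(x)=\mu(x)+\langle\phi(x),\theta_*\rangle,\qquad \theta_*\sim\mathcal N(0,I_d),\quad d\le n .$$
Sampling $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Put $\kappa=1+\max_x\|\phi(x)\|^2/\sigma^2$. The target $G$ is one of two sets.

**Explicit Level Set Estimation:** $G_\alpha=\{x:f(x)>\alpha\}$, for a given $\alpha\in\mathbb R$.

**Implicit Level Set Estimation:** $G_\epsilon=\{x:f(x)>(1-\epsilon)\max_{x'}f(x')\}$, for a given $\epsilon\in(0,1)$.

A *policy with budget $N$* takes $N$ samples, adaptively and possibly at random, and returns a set $\widehat G$. It may know the prior and use unlimited computation. Our benchmark is
$$\mathrm{OPT}(N)=\inf_{\text{policies with budget }N}\ \mathbb P(\widehat G\ne G),$$
where the probability includes the draw of $f$. One misclassified point counts as a failure.

We write $h$ for binary entropy in nats, and $\lesssim$ for inequality up to a universal constant.

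## 2 Related Works

Gaussian process methods for level sets include Straddle (Bryan et al., 2005), LSE and its implicit variant (Gotovos et al., 2013), TruVar (Bogunovic et al., 2016), the multiscale method of Shekhar and Javidi (2019), and an implicit version of TruVar (Ewald et al., 2026). The available guarantees are upper bounds in terms of quantities such as information gain. They do not compare with the optimal policy. For stepwise uncertainty reduction, Bect et al. (2019) proved consistency and raised the question of rates.

In the bandit literature, Degenne et al. (2020) obtain optimality for linear models as $\delta\to0$. The implicit problem appears there as identification of all $\epsilon$-good arms (Mason et al., 2020; Al Marjani et al., 2022; Li et al., 2025). Mason et al. (2020) exhibited the extra cost at fixed confidence for unstructured arms.

Comparisons with the optimal Bayesian policy are known under adaptive submodularity (Golovin and Krause, 2011) and for greedy information gain over finitely many hypotheses (Chen et al., 2015). For identification problems these bounds lose at least the logarithm of the number of hypotheses, which for level sets can be of order $n$.

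Several of our ideas come from elsewhere. Theorem 1 is a Gaussian analogue of the decision tree inequality of O'Donnell et al. (2005). Blanc et al. (2021) combined that inequality with total influence as a potential to obtain competitive strategies for querying Boolean functions. Convex influence is due to De et al. (2022), and our Lemma 2 adapts their use of an inscribed ball together with isoperimetry. De et al. (2024) bounded the total convex influence of a polyhedron with $M$ facets by $O(\log M)$. We need a bound that also scales with the polyhedron's probability. Our sketch is a variant of min-wise hashing (Broder, 1997).

## 3 Explicit Level Set Estimation

After any history, the posterior of $\theta_*$ is $\mathcal N(\widehat\theta,\Sigma)$ with $0\prec\Sigma\preceq I$. We work with the whitened parameter $\xi=\Sigma^{-1/2}(\theta_*-\widehat\theta)$, which is standard Gaussian under this posterior. Up to a known affine map, a sample at $x$ is $\langle a_x,\xi\rangle$ plus $\mathcal N(0,1)$ noise, where $a_x=\Sigma^{1/2}\phi(x)/\sigma$. Sampling a multiset $Z$ lowers the covariance of $\xi$ by
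$$R(Z)=I-\Big(I+\sum_{z\in Z}a_za_z^\top\Big)^{-1}.$$

Let $C$ be a convex event of posterior probability $p\in(0,1)$. Put $b=\mathbb E[\xi\mid C]$ and $V=I-\operatorname{Cov}(\xi\mid C)$. Convexity implies $V\succeq0$. The *influence matrix* of $C$ is
$$\Gamma(C)=pV+\frac{p(1+p)}{1-p}\,bb^\top=\mathbb E\big[\mathbf 1_C(I-\xi\xi^\top)\big]+\frac{2p}{1-p}\,bb^\top .\tag{1}$$
We set $\Gamma(C)=0$ if $p\in\{0,1\}$.

**Theorem 1.** *Let $C$ be convex. Suppose an adaptive policy samples the random multiset $Z$, after which $C$ has posterior probability $p'$. Then*
$$\mathbb E|p'-p|\le14\sqrt{p(1-p)\ \mathbb E\operatorname{tr}\big(\Gamma(C)R(Z)\big)} .$$

The matrix $\Gamma(C)$ is computed before the policy starts. Hence, if an adaptive policy can learn about $C$, some fixed multiset of the same size has a large value of $\operatorname{tr}(\Gamma(C)R(Z))$. Maximizing this value is a weighted A-optimal design problem.

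### 3.1 Algorithm

Each event $\{G_\alpha=g\}$ is convex. Designing for all of them together would, in our analysis, cost a factor proportional to the entropy of $G_\alpha$. We design for a sketch of the answer instead.

Fix *reference* sets $G^1,\dots,G^m$ and an ordering $\pi$ of $\mathcal X$. Read subsets of $\mathcal X$ as binary strings in that order. The *sketch* $W_\pi(G)$ is defined as follows.

- If $G$ is a reference, then $W_\pi(G)=G$.
- Otherwise, $W_\pi(G)$ is the shortest prefix of $G$ that is not a prefix of any reference. We call such a value an *exit*.

The sketch has at most $m(n+1)$ values. The event that it equals an exit $g$ is exactly the event that $G$ begins with $g$.

For the explicit problem, let $\mathcal C_\pi$ consist of the events $\{W_\pi(G_\alpha)=v\}$ with $v\ne G^1$. We call these events *cells*. Each is an intersection of at most $n$ halfspaces.

> **Algorithm 1: SKIM (Sketches and Influence Matrices)**
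>
> **Input:** $N\ge1$ and $\delta,\eta\in(0,1)$.
>
> Set $\ell=\log\frac{2n}{\eta\delta}$, $m=\lceil256/\eta^2\rceil$, $K=\lceil c\eta^{-4}\ell^2\rceil$ and $L=\lceil c\eta^{-2}\ell^4\rceil$, where $c$ is a large universal constant.
>
> For each of $K$ epochs:
>
> 1. Draw $G^1,\dots,G^m$ independently from the posterior of $G$.
> 2. For $t=0,\dots,L-1$:
>    - Under the current posterior, form $\Gamma_t=\mathbb E_\pi\sum_{C\in\mathcal C_\pi}\Gamma(C)$, where $\pi$ is a uniform ordering.
>    - Choose a batch $Z_t$ for the objective $\operatorname{tr}(\Gamma_tR(Z))$, sample it, and update the posterior.
>
> **Return** the posterior mode of $G$.

There are two ways to choose a batch. An *exact batch* maximizes the objective over multisets of size $N$. A *greedy batch* has $\lceil\kappa N\rceil$ points, each chosen in turn to increase the objective most.

**Computational Considerations.** The matrix $\Gamma_t$ involves only probabilities and first and second moments of cells. These can be estimated from unconstrained Gaussian draws. With greedy batches, the guarantees below therefore hold for an implementation whose running time is polynomial in $n,N,\kappa,1/\delta$ and $1/\eta$ (Appendix E).

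### 3.2 Optimal sample complexity for explicit level set estimation

**Theorem 2.** *For every Gaussian prior, noise level and threshold $\alpha$, SKIM with exact or greedy batches satisfies*
$$\mathbb P(\widehat G\ne G_\alpha)\le(1+\eta)\max\{\delta,\mathrm{OPT}(N)\}.$$
*It uses $KL\lesssim\eta^{-6}\log^6(2n/\eta\delta)$ batches.*

Let $N^*(\delta)$ be the least positive budget with $\mathrm{OPT}(N)\le\delta$. With $N=N^*(\delta)$ and fixed $\eta$, SKIM has error at most $(1+\eta)\delta$ after $O(N^*(\delta)\log^6(2n/\delta))$ samples. The greedy version uses $O(\kappa)$ times as many.

**Contrast with Existing Approaches.** The overhead contains no dimension, information gain, gap or entropy of the answer. For exact batches it does not depend on the noise level either. Thus a fully sequential policy can always be replaced by polylogarithmically many rounds of the same size, even for nearly noiseless experiments.

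## 4 Implicit Level Set Estimation

An event $\{G_\epsilon=g\}$ need not be convex, because different witnesses may account for the same rejected point. However, the maximizer is a witness for every rejected point at once. Let $x_*$ be the maximizer of $f$, with ties broken by a fixed order.

**Lemma 1.** *For $g\subseteq S\subseteq\mathcal X$ and $w\in\mathcal X$, the event $\{G_\epsilon\cap S=g,\ x_*=w\}$ is defined by at most $2n$ affine inequalities in $\theta_*$.*

*Proof.* The event $\{x_*=w\}$ is defined by $n-1$ comparisons with $f(w)$. On it, $x\in G_\epsilon$ if and only if $f(x)>(1-\epsilon)f(w)$. This adds one inequality for each $x\in S$. ∎

### 4.1 Algorithm

We run SKIM with the cells
$$\mathcal C_\pi=\big\{\{W_\pi(G_\epsilon)=v,\ x_*=w\}:\ v\ne G^1,\ w\in\mathcal X\big\}.$$
Only the event $\{G_\epsilon\ne G^1\}$ is split by witness. Once $G^1$ is probably correct, uncertainty about $x_*$ carries little weight. This matters because locating the maximizer can be far more expensive than finding $G_\epsilon$.

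### 4.2 Theoretical Guarantees

**Theorem 3.** *For every Gaussian prior, noise level and $\epsilon\in(0,1)$, SKIM with exact or greedy batches satisfies*
$$\mathbb P(\widehat G\ne G_\epsilon)\le(1+\eta)\max\{\delta,\mathrm{OPT}(N)\}.$$
*It uses $KL\lesssim\eta^{-6}\log^6(2n/\eta\delta)$ batches.*

The same designs handle the misclassified mass, for which no sketch is needed. For a probability measure $\nu$ on $\mathcal X$, let $\mathrm{OPT}_\nu(N)$ be the infimum of $\mathbb E\,\nu(\widehat G\triangle G_\epsilon)$ over policies with budget $N$.

**Proposition 4.** *Run $KL$ batches with $\Gamma_t=\sum_x\nu(x)\Gamma(\{x\in G_\epsilon\})$, and give each point its more probable label. Then*
$$\mathbb E\,\nu(\widehat G\triangle G_\epsilon)\le(1+\eta)\max\{\delta,\mathrm{OPT}_\nu(N)\}.$$

**Comparison with the Lower Bound.** Theorem 1 does charge for the search for a witness. Take $C=\{\max_{i\le n}\xi_i\le s\}$, with $s$ chosen so that $p=1/2$. Given $C$, the coordinates are independent truncated normals, and (1) gives $\Gamma(C)\preceq O(\log n/n)\,I$. Since $\operatorname{tr}R(Z)\le|Z|$, deciding $C$ with constant advantage takes $\Omega(n/\log n)$ samples. A known witness could be checked at a single location.

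**Contrast with Existing Results.** Consider any algorithm, Bayesian or frequentist, with stopping time $T$ and error probability at most $\delta$ under the prior. Truncating it gives $\mathrm{OPT}(N)\le\delta+\mathbb P(T>N)$. Hence SKIM has error at most
$$(1+\eta)\big(\delta+\mathbb P(T>N)\big).$$
In this sense it matches every quantile of every such stopping time, up to a polylogarithmic factor. The fixed-confidence optimality argument of Mason et al. (2022) for implicit thresholds concerns unstructured arms. Theorem 3 allows any covariance, at the price of averaging over the prior.

## 5 Conclusion

Under every Gaussian prior, polylogarithmically many A-optimal designs recover an explicit or implicit level set nearly as reliably as the best sequential policy. The smallest possible overhead remains open, as does the need for the factor $\kappa$ in polynomial time.

## A Impacts and Limitations

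The guarantees average over a known, correctly specified Gaussian prior and assume Gaussian noise. They do not bound the error on each fixed function, so they do not settle the frequentist instance complexity of the implicit problem. The exponents and constants have not been optimized, and we make no claim about empirical performance.

## B Standard facts

We write $\gamma$ for the standard Gaussian measure and for its density, on any Euclidean space.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $q$ is a density and $q/\gamma$ is log-concave, then $\operatorname{Cov}(q)\preceq I$ (Brascamp and Lieb, 1976).
- **(F3)** $W_2^2(q,\gamma)\le2\,\mathrm{KL}(q\|\gamma)$ (Talagrand, 1996). In particular, the mean of $q$ has squared norm at most $2\,\mathrm{KL}(q\|\gamma)$.
- **(F4)** For smooth integrable $F$, $\mathbb E_\gamma|F-\mathbb E_\gamma F|\le\sqrt{\pi/2}\ \mathbb E_\gamma\|\nabla F\|$ (Pisier, 1986).
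- **(F5)** A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5).

## C Proofs for Explicit Level Set Estimation

### C.1 Lower Bound

The following inequality holds at every point. This is why it can be applied to an adaptively chosen design.

**Lemma 2.** *Let $q=e^{-U}\gamma$ be a density, where $U$ is smooth and convex with bounded Hessian. Let $b$ be its mean and put $u=\operatorname{tr}(I-\operatorname{Cov}(q))$. Then*
$$(1-8u)\,q(y)\le\gamma(y-b)\qquad\text{for all }y .$$

*Proof.* Translating $q$ preserves the hypotheses, so assume $b=0$. We may also assume $u<1/8$. Let $Y\sim q$. Integration by parts gives
$$\mathbb E\nabla U(Y)=0,\qquad\mathbb E\langle\nabla U(Y),Y\rangle=u .$$
Averaging the tangent inequality $U(y)\ge U(Y)+\langle\nabla U(Y),y-Y\rangle$ shows that $H=U-\mathbb EU(Y)+u$ is nonnegative. We have $\mathbb EH(Y)=u$ and $q/\gamma=c_0e^{-H}\le c_0$ for a constant $c_0$. It suffices to prove $1/c_0\ge1-8u$.

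*The function $H$ is small on a ball.* Consider the convex set
$$\mathcal B=\big\{\mathbb E[w(Y)Y]:\ 0\le w\le2,\ \mathbb Ew(Y)=1\big\}.$$
Jensen's inequality gives $H\le2u$ on $\mathcal B$. For a unit vector $v$, take $w=2$ where $\langle v,Y\rangle$ exceeds its median and $w=0$ elsewhere. This shows that the support function of $\mathcal B$ at $v$ is at least $\mathbb E|\langle v,Y\rangle-\text{median}|$.

By (F2), $\langle v,Y\rangle$ has standard deviation $s\ge\sqrt{1-u}$. By (F1) and (F5), its density is at most $1/s$. Its mean absolute deviation is therefore at least $s/4>0.23$. Hence $\mathcal B$ contains the centered ball of radius $1/5$.

*The gradient of $H$ is small on average.* Evaluate the tangent plane of $H$ at $Y$ at the point of norm $1/5$ in the direction $\nabla H(Y)$. This gives
$$2u\ge H(Y)+\tfrac15\|\nabla H(Y)\|-\langle\nabla H(Y),Y\rangle .$$
Taking expectations yields $\mathbb E\|\nabla H(Y)\|\le10u$.

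Now apply (F4) to $q/\gamma$:
$$\mathbb E\big(1-e^{H(Y)}/c_0\big)_+=\mathbb E_\gamma(q/\gamma-1)_+\le\tfrac12\sqrt{\pi/2}\cdot10u\le7u .$$
The map $z\mapsto(1-e^z/c_0)_+$ is 1-Lipschitz, so the left side is at least $1-1/c_0-u$. Thus $1/c_0\ge1-8u$. ∎

**Proof of Theorem 1.** Assume $p\in(0,1)$, and include the policy's random seed in the information at time $0$. After $t\le N$ samples, let $p_t$ be the posterior probability of $C$, let $\widehat\xi_t$ be the posterior mean, and let $R_t$ be the covariance reduction. Put
$$L_t=p_t/p,\qquad u_t=\operatorname{tr}(VR_t),\qquad\Lambda_t=\exp\big(\langle b,\widehat\xi_t\rangle-\tfrac12b^\top R_tb\big).$$
Here $\Lambda_t$ is the likelihood ratio of the history under $\xi\sim\mathcal N(b,I)$ against $\xi\sim\mathcal N(0,I)$. Both $L_t$ and $\Lambda_t$ are martingales of mean one. We claim that
$$(1-8u_t)L_t\le\Lambda_t .\tag{2}$$

The posterior depends on the sampled locations and values, but not on the rule that chose the locations. So it suffices to prove (2) for a fixed design and every observation vector.

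Let $A$ have the chosen vectors $a_x^\top$ as rows, and put $S=I+AA^\top$. Then $R_t=A^\top S^{-1}A$. With $\zeta$ the noise vector, $y=S^{-1/2}(A\xi+\zeta)$ is standard Gaussian. Its density given $C$ is $q=L_t\gamma$, where
$$p\,L_t(y)=\mathcal N\big(A^\top S^{-1/2}y,\ I-R_t\big)(C).$$
This function is smooth and positive, and it is log-concave by (F1). As a function of the posterior mean, its negative logarithm has Hessian at most $(I-R_t)^{-1}$. The density $q$ has mean $S^{-1/2}Ab$ and covariance $I-S^{-1/2}AVA^\top S^{-1/2}$. Lemma 2 therefore applies with $u=u_t$ and gives (2).

The sequence $u_t$ is nondecreasing, and $u_{t+1}$ is known at time $t$. Thus $\tau=\max\{t\le N:u_t\le1/16\}$ is a stopping time. By (2), $L_\tau\le(1+16u_\tau)\Lambda_\tau$, and so
$$(L_\tau-1)_+\le2(\Lambda_\tau-1)_++16u_N .$$
Since $\mathbb E\widehat\xi_N=0$, we have $-\mathbb E\log\Lambda_N=\frac12\mathbb E\,b^\top R_Nb$. Optional stopping and Pinsker's inequality give
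$$\mathbb E(\Lambda_\tau-1)_+\le\mathbb E(\Lambda_N-1)_+\le\tfrac12\sqrt{\mathbb E\,b^\top R_Nb}.$$
Using $\mathbb EL_\tau=1$ and $\mathbb P(\tau<N)\le16\,\mathbb Eu_N$, we obtain
$$\mathbb E(1-L_N)_+\le\mathbb P(\tau<N)+\mathbb E(L_\tau-1)_+\le32\,\mathbb Eu_N+\sqrt{\mathbb E\,b^\top R_Nb}.$$

Put $D=\mathbb E\operatorname{tr}(\Gamma(C)R_N)$. By (1),
$$\mathbb E|p_N-p|=2p\,\mathbb E(1-L_N)_+\le64D+2\sqrt{p(1-p)D}.$$
Also $\mathbb E|p_N-p|\le\mathbb E|\mathbf 1_C-p|=2p(1-p)$. The theorem follows because $\min\{64D,2p(1-p)\}\le\sqrt{128\,p(1-p)D}$ and $\sqrt{128}+2<14$. ∎

### C.2 Upper Bound

For a convex event $C$ of posterior probability $p$, define
$$\operatorname{Inf}(C)=\mathbb E\big[\mathbf 1_C(d-\|\xi\|^2)\big],\qquad\Psi(C)=\operatorname{Inf}(C)+4h(p).$$
Up to normalization, $\operatorname{Inf}$ is the total convex influence of De et al. (2022). By (F2) and (F3),
$$\operatorname{Inf}(C)=p\operatorname{tr}V-p\|b\|^2\ge-2p\log(1/p).\tag{3}$$
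In particular $\Psi(C)\ge0$. The next two lemmas show that $\Psi$ falls by the design objective and that it is not large for polyhedra.

**Lemma 3.** *Let $\Psi'(C)$ be the value of $\Psi(C)$ under the posterior after a fixed batch $Z$. Then*
$$\mathbb E\Psi'(C)\le\Psi(C)-\operatorname{tr}(\Gamma(C)R(Z)).$$

*Proof.* Assume $p\in(0,1)$. Use $A,S,\zeta,y$ as above and write $R=R(Z)$. Let $\xi'$ be the parameter whitened under the new posterior. Completing the square in Bayes' rule gives
$$\|\xi'\|^2+\|y\|^2=\|\xi\|^2+\|\zeta\|^2 .$$
Since $\operatorname{tr}(I-S^{-1})=\operatorname{tr}R$, it follows that
$$\mathbb E\big[\|\xi'\|^2\,\big|\,\xi\big]=\|\xi\|^2+\operatorname{tr}\big(R(I-\xi\xi^\top)\big).$$
So $\operatorname{Inf}(C)$ falls in expectation by exactly $\operatorname{tr}\big(R\,\mathbb E[\mathbf 1_C(I-\xi\xi^\top)]\big)$.

The expected fall of $h(p)$ is the mutual information between $\mathbf 1_C$ and $y$. The mean of $y$ given $C$ is $S^{-1/2}Ab$, and its mean given $C^c$ is $-p/(1-p)$ times this. By (F3), the mutual information is at least $p\,b^\top Rb/(2(1-p))$. Multiply this by four, add the fall of $\operatorname{Inf}(C)$, and use (1). ∎

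**Lemma 4.** *If $C$ is defined by at most $M\ge1$ affine inequalities, then $\Psi(C)\lesssim h(p)\log^3(4M)$.*

*Proof.* We may assume that $p\in(0,1)$ and that $C$ is closed. Directions orthogonal to all constraint normals contribute nothing to $\operatorname{Inf}(C)$, so we may assume $d\le M$. Put $l=\log(4M)$.

Suppose first that $p\ge1/2$. Following the idea of Kane (2014), partition the complement of $C$ by the first violated constraint. The parts $D_1,\dots,D_M$ are convex, so (3) and Jensen's inequality give
$$\operatorname{Inf}(C)=-\sum_i\operatorname{Inf}(D_i)\le2(1-p)\log\frac M{1-p}\lesssim l\,h(p).$$

Now suppose $p<1/2$, and put $k=\log(1/p)$. By (F1), $\lambda\mapsto\log\gamma(\lambda C)$ is concave for $\lambda>0$. Its derivative at $1$ is $\operatorname{Inf}(C)/p$. Hence
$$\frac{\operatorname{Inf}(C)}p\le\frac{\log(1/\gamma(\lambda C))}{1-\lambda}\qquad(0<\lambda<1).\tag{4}$$
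We bound $\gamma(\lambda C)$ from below in three steps.

*Step 1: a Gaussian point projects to a face of small codimension.* For a nonempty face $F$ of $C$, including $C$ itself, let $E_F$ be the orthogonal complement of its direction space and put $j_F=\dim E_F$. A face with $j_F=j$ is determined by $j$ constraints, so there are at most $M^j$ such faces. Therefore
$$\sum_F e^{-lj_F}2^{j_F/2}\le2 .\tag{5}$$

Let $\Pi$ be the Euclidean projection onto $C$. For $s\in[1,2]$, let $F_s$ be the face whose relative interior contains $\Pi(s\xi)$. Put $j_s=j_{F_s}$ and $\rho_s=\operatorname{dist}(s\xi,C)$. Let $\chi_s$ be the length of the projection of $\xi$ onto $E_{F_s}$.

A chi-square variable $X$ with $j$ degrees of freedom has $\mathbb Ee^{X/4}=2^{j/2}$. So (5) gives $\mathbb E\exp(\chi_s^2/4-lj_s)\le2$, and Jensen's inequality yields
$$\mathbb E\chi_s^2\le4l\,\mathbb Ej_s+3 .\tag{6}$$

The map $y\mapsto y-\Pi(y)$ is Lipschitz and is the gradient of $\frac12\operatorname{dist}^2(y,C)$. On the region that projects to the relative interior of $F$, it takes values in $E_F$, and its Jacobian is almost everywhere the projector onto $E_F$. Gaussian integration by parts and Cauchy–Schwarz give
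$$\frac12\frac{d}{ds}\mathbb E\rho_s^2=\mathbb E\langle s\xi-\Pi(s\xi),\xi\rangle=s\,\mathbb Ej_s\le\sqrt{\mathbb E\rho_s^2\ \mathbb E\chi_s^2}.$$
Together with (6), this implies $\mathbb Ej_s\le7l(1+\mathbb E\rho_s^2)$. Thus $\frac d{ds}\mathbb E\rho_s^2\le28l(1+\mathbb E\rho_s^2)$. Moreover $\mathbb E\rho_1^2\le2k$, by (F3) applied to $\gamma$ conditioned on $C$.

Fix $s=1+1/(28l)$ and $\lambda=1/s$. Grönwall's inequality gives
$$\mathbb E\rho_s^2\lesssim k,\qquad\mathbb Ej_s\lesssim kl,\qquad\mathbb E\chi_s^2\lesssim kl^2 .$$

*Step 2: one slice of $\lambda C$ is large.* The set $\lambda F$ projects to a single point $y_F$ of $E_F$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $E_F$. On the event $\{F_s=F\}$,
$$\|y_F\|\le\chi_s+\rho_s,\qquad y_F+\xi^\perp=\lambda\Pi(s\xi)\in\lambda C .$$
By Markov's inequality, there is $Q\lesssim kl^2$ such that $lj_s+\|y_{F_s}\|^2\le Q$ with probability at least $1/2$. By (5), some face $F$ then satisfies
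$$lj_F+\|y_F\|^2\le Q,\qquad\mathbb P(F_s=F)\ge e^{-lj_F}/4\ge e^{-Q}/4 .$$
Fix this face and write $j=j_F$. For $y\in E_F$, let $\psi(y)$ be the Gaussian measure of $\{v\in E_F^\perp:y+v\in\lambda C\}$. Then $\psi$ is log-concave and $\psi(y_F)\ge e^{-Q}/4$.

*Step 3: thicken the slice.* Let $B_0\subseteq E_F$ be the set of points over which the slice of $C$ has measure at least $p/2$. Then $\gamma(B_0)\ge p/2$. In dimension $i$, scaling a set by $\lambda\in[1/2,1]$ multiplies its Gaussian measure by at least $2^{-i}$. So $\gamma(\lambda B_0)\ge2^{-j}p/2$, and $\psi\ge2^{-M}p/2$ on $\lambda B_0$.

Put $\beta=1/(2M)$ and $B_1=(1-\beta)y_F+\beta\lambda B_0$. Log-concavity gives $\psi\ge\psi(y_F)\,p/4$ on $B_1$. Since $\|(1-\beta)y_F+\beta y\|^2\le\|y_F\|^2+\|y\|^2$, a change of variables gives
$$\gamma(B_1)\ge\beta^je^{-\|y_F\|^2/2}\gamma(\lambda B_0)\ge e^{-Q}p/2 .$$
Therefore $\gamma(\lambda C)\ge e^{-2Q}p^2/32$. By (4), $\operatorname{Inf}(C)\lesssim pkl^3\le h(p)l^3$. ∎

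The next lemma is a standard weak submodularity argument for A-optimal design; compare Bian et al. (2017).

**Lemma 5.** *Let $\Gamma\succeq0$ and $F(Z)=\operatorname{tr}(\Gamma R(Z))$. A greedy batch attains at least $\frac12\max_{|Z|=N}F(Z)$.*

*Proof.* Let $Z^*$ attain the maximum and put $J=\sum_{z\in Z^*}a_za_z^\top$. For any $Z$, put $T=I-R(Z)$. We have $T-(T^{-1}+J)^{-1}\preceq TJT$, so
$$F(Z^*)-F(Z)\le F(Z\cup Z^*)-F(Z)\le\sum_{z\in Z^*}a_z^\top T\Gamma Ta_z ,$$
where the union counts multiplicities. Adding the single point $z$ to $Z$ increases $F$ by $a_z^\top T\Gamma Ta_z/(1+a_z^\top Ta_z)$, and the denominator is at most $\kappa$. Each greedy step therefore closes at least a $1/(\kappa N)$ fraction of the gap to $F(Z^*)$. After $\lceil\kappa N\rceil$ steps the gap is at most $F(Z^*)/e$. ∎

**Proof of Theorem 2.** We use only the following property of the cells.

> **(P)** For every $\pi$, the family $\mathcal C_\pi$ has at most $J=mn(n+1)$ cells, each defined by at most $2n$ affine inequalities. They partition $\{G\ne G^1\}$, and $W_\pi(G)$ is constant on each cell.

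Let $r_k$ be the probability that the posterior mode is wrong after $k$ epochs. This sequence is nonincreasing. Put $\delta^*=\max\{\delta,\mathrm{OPT}(N)\}$.

For a posterior $p$ and $S\subseteq\mathcal X$, let $\operatorname{Gini}(S)=1-\sum_{g\subseteq S}p(G\cap S=g)^2$. Using the posterior after $k$ epochs, define
$$\Phi_k=\mathbb E\Big[\operatorname{Gini}(\mathcal X)+\sum_{j=1}^n\frac1j\binom nj^{-1}\sum_{|S|=j}\operatorname{Gini}(S)\Big].$$
If the mode has posterior probability $1-q$, then $q\le\operatorname{Gini}(\mathcal X)\le2q$. Also $\operatorname{Gini}(S)\le\operatorname{Gini}(\mathcal X)$. Hence
$$r_k\le\Phi_k\le(4+2\log n)\,r_k .\tag{7}$$

Consider an epoch that starts with $r=r_k>(1+\eta)\delta^*$. Let $p_t$ be the posterior after $t$ of its batches. For the analysis, draw a uniform ordering $\pi$ independently of everything else. The run does not depend on this draw, because the algorithm averages over orderings. Write $p_t(v)=p_t(W_\pi(G)=v)$ and
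$$w_t=\mathbb E\big[1-\max_vp_t(v)\big].$$
This is the error probability of the best guess of the sketch. It is nonincreasing in $t$, and $w_0\le r$.

*Step 1: the sketch is initially almost as uncertain as $G$.* Condition on $p_0$ and $\pi$, and let the mode of $G$ have probability $1-q$.

If $q\le1/2$, the mode is a reference with probability at least $1-2^{-m}$. On that event, $1-\max_vp_0(v)=q$.

If $q>1/2$, draw two more sets $G',G''$ from $p_0$. If they have the same exit, then $G''$ shares a strictly longer prefix with $G'$ than any reference does. By exchangeability of $G'',G^1,\dots,G^m$, this has probability at most $1/(m+1)$. Therefore $\mathbb E\sum_{\text{exits }v}p_0(v)^2\le1/m$. Every reference has probability at most $1-q$, so $\mathbb E\max_vp_0(v)\le1-q+m^{-1/2}$.

In both cases the conditional error is at least $(1-2/\sqrt m)\,q$. Thus
$$w_0\ge(1-\eta/8)\,r .\tag{8}$$

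*Step 2: the epoch learns the sketch almost as well as any policy.* Fix $t<L$ and a policy with budget $N$ and error probability $\delta'$. Imagine running it after the first $t$ batches, with fresh noise and ignoring all earlier data. Let $Z$ be its sample locations, $\widetilde G$ its output, and $p'$ the posterior given all the data.

The guess $W_\pi(\widetilde G)$ is wrong with probability at most $\delta'$. So, by (P),
$$w_t-\delta'\le\mathbb E\max_v|p'(v)-p_t(v)|\le\mathbb E\sum_{C\in\mathcal C_\pi}|p'(C)-p_t(C)| .$$
For $v=G^1$, the second inequality follows by taking complements. We also have
$$\mathbb E\sum_{C\in\mathcal C_\pi}p_t(C)=\mathbb P(G\ne G^1)\le2r .$$
Apply Theorem 1 to each cell, conditionally on the history and $\pi$. Then apply Cauchy–Schwarz and Lemma 5. Since $\pi$ is independent of the history and of $Z$,
$$w_t-\delta'\le14\sqrt{2r\,\mathbb E\operatorname{tr}(\Gamma_tR(Z))}\le28\sqrt{r\,\mathbb E\operatorname{tr}(\Gamma_tR(Z_t))}.\tag{9}$$

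Lemma 3, nonnegativity of $\Psi$, and Lemma 4 give
$$\sum_{t<L}\mathbb E\operatorname{tr}(\Gamma_tR(Z_t))\lesssim\ell^3\,\mathbb E\sum_{C\in\mathcal C_\pi}h(p_0(C))\le\ell^3\cdot2r\log\frac{eJ}{2r}\lesssim\ell^4r .$$
The middle step uses $h(z)\le z\log(e/z)$ and Jensen's inequality, and the last uses $r\ge\delta$. Use (9) at the index $t$ with the smallest term, and let $\delta'$ approach $\mathrm{OPT}(N)$. For large enough $c$,
$$w_L\le\delta^*+\eta r/8 .\tag{10}$$
Since $\delta^*\le(1-\eta/2)r$, inequalities (8) and (10) give
$$w_0-w_L\ge\eta r/4 .\tag{11}$$

*Step 3: learning the sketch lowers $\Phi$.* Write $\Delta=p_L-p_0$, and let $v_0$ maximize $p_0(v)$. By the martingale property,
$$w_0-w_L=\mathbb E\big[\max_vp_L(v)-p_L(v_0)\big].$$
The integrand is at most $\max_v(\Delta(v)-\Delta(v_0))\le(2\sum_v\Delta(v)^2)^{1/2}$. It vanishes unless $p_L(v_0)<1/2$, an event of probability at most $2w_0\le2r$. By Cauchy–Schwarz,
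$$(w_0-w_L)^2\le4r\,\mathbb E\sum_v\Delta(v)^2 .\tag{12}$$

The references contribute at most $\sum_{g\subseteq\mathcal X}\Delta(G=g)^2$ to this sum. For the exits, condition on the run and on the set $S$ of the first $j$ points of $\pi$. The $j$th point is then uniform in $S$.

A pattern $g\subseteq S$ is an exit only if some reference differs from it, within $S$, at exactly that $j$th point. Each reference allows at most one choice of the point. So $g$ is an exit with probability at most $m/j$, and
$$\mathbb E\sum_v\Delta(v)^2\le m\,\mathbb E\Big[\sum_g\Delta(G=g)^2+\sum_{j=1}^n\frac1j\binom nj^{-1}\sum_{|S|=j}\sum_{g\subseteq S}\Delta(G\cap S=g)^2\Big].$$
By orthogonality of martingale increments, the right side equals $m(\Phi_k-\Phi_{k+1})$.

*Step 4: conclusion.* Combining the last bound with (11), (12) and (7) gives
$$\Phi_k-\Phi_{k+1}\ge\frac{\eta^2r_k}{64m}\ge\frac{\eta^2\,\Phi_k}{64m(4+2\log n)} .$$
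Suppose $r_K>(1+\eta)\delta^*$. Then this contraction holds in every epoch. Since $\Phi_0\le4+2\log n$, the choice of $K$ gives $r_K\le\Phi_K\le\delta$, a contradiction. ∎

## D Proofs for Implicit Level Set Estimation

**Proof of Theorem 3.** Every event $\{W_\pi(G_\epsilon)=v\}$ has the form $\{G_\epsilon\cap S=g\}$. By Lemma 1, the cells of Section 4.1 split it into at most $n$ disjoint pieces, each defined by at most $2n$ affine inequalities. So (P) holds, and the proof of Theorem 2 applies unchanged. ∎

**Proof of Proposition 4.** Since $\epsilon<1$, the event $C_x=\{x\in G_\epsilon\}$ is defined by the $n$ inequalities $f(x)>(1-\epsilon)f(x')$. Put $\delta^*=\max\{\delta,\mathrm{OPT}_\nu(N)\}$. The risk after $t$ batches,
$$\varrho_t=\mathbb E\sum_x\nu(x)\min\{p_t(C_x),1-p_t(C_x)\},$$
is nonincreasing. The map $p\mapsto\min\{p,1-p\}$ is 1-Lipschitz and is at least $p(1-p)$. The argument for (9) therefore gives
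$$\varrho_t\le\delta^*+14\sqrt{2\varrho_t\,\mathbb E\operatorname{tr}(\Gamma_tR(Z_t))}.$$

If $\varrho_t\ge\delta$, Lemmas 3 and 4 bound the sum of the next $L$ expected objectives by $O(\ell^3h(\varrho_t))=O(\ell^4\varrho_t)$. Hence $\varrho_{t+L}\le\delta^*+\eta\varrho_t/8$. This inequality is trivial if $\varrho_t<\delta$. Iterating it $K$ times gives
$$\varrho_{KL}\le\frac{\delta^*}{1-\eta/8}+(\eta/8)^K\le(1+\eta)\delta^* .\qquad∎$$

## E Computing the designs

Suppose $\Gamma_t$ is replaced by a positive semidefinite estimate, built from fresh randomness, whose expected error in trace norm is at most $\omega$. Since $0\preceq R(Z)\preceq I$, the right side of (9) grows by $O(\sqrt{r\omega})$. If $\omega$ is a small constant multiple of $\eta^2\delta$, then (10) still holds after increasing $c$. Nothing else in the proof changes.

To build the estimate, average over independently sampled orderings. For each cell, the quantities $p$, $\mathbb E[\mathbf 1_C\xi]$ and $\mathbb E[\mathbf 1_C(I-\xi\xi^\top)]$ are means of variables whose entries have bounded second moments. Polynomially many Gaussian draws estimate them to any inverse-polynomial accuracy.

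The last term of (1) has trace at most $4h(p)$, by (F3) applied to $C$ and to its complement. It may therefore be dropped when the estimate of $p(1-p)$ is below an inverse-polynomial cutoff. Otherwise it is a ratio of the estimated quantities whose denominator is at least that cutoff. Projecting the resulting sum onto the positive semidefinite cone gives the required accuracy.

Finally, the most frequent set among $\operatorname{poly}(n,1/\eta\delta)$ posterior draws has error probability within $\eta\delta$ of that of the posterior mode. Running the algorithm with $\eta/2$ absorbs this loss. With greedy batches, the number of arithmetic operations and Gaussian draws is polynomial in $n,N,\kappa,1/\delta$ and $1/\eta$.
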